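# A Short Proof of the Gradient Descent Property of the Hard Thresholding Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Damadi and Shen proved that one step of iterative hard thresholding lowers a restricted strongly smooth function by an amount controlled by its gradient on the old and new supports. This note gives a short, self-contained proof of their theorem, with the same hypotheses and the same constant. The idea is to compare the new iterate with the gradient step restricted to the old support. The argument does not sort entries, match entering indices with leaving ones, or distinguish cases. It yields a stronger two-term inequality that remains informative at the stepsize $1/L_s$ and holds for any union of subspaces. The stationarity theorems of Damadi and Shen follow from the first half of the same computation.

## 1 Introduction

Compressed sensing, variable selection and network pruning all lead to the problem

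$$
(\mathrm P):\qquad \min f(x)\quad\text{s.t.}\quad x\in C_s=\{x\in\mathbb R^n:\|x\|_0\le s\},
$$

where $1\le s<n$ and $\|x\|_0$ counts the nonzero entries of $x$. A standard method for (P) is iterative hard thresholding (IHT) (Blumensath & Davies, 2008). It follows each gradient step by the projection $H_s$ onto $C_s$.

> **Algorithm 1 (IHT).** Given $x^0\in C_s$ and $\gamma>0$, choose $x^{k+1}\in H_s(x^k-\gamma\nabla f(x^k))$ for $k=0,1,\dots$

Consider one step from $x$ to $y$, and let $I$ and $J$ be sets of $s$ indices containing their respective supports. Suppose that $f$ is restricted strongly smooth with modulus $L_s$ and that $0<\gamma\le 1/L_s$. The main result of Damadi & Shen (2022a, Theorem 1) is the *gradient descent property*

$$
f(x)-f(y)\ \ge\ \frac\gamma2(1-L_s\gamma)\,\|\nabla_{I\cup J}f(x)\|^2. \tag{1}
$$

This note addresses two questions about it.

- **(Q1)** Which properties of hard thresholding does (1) need?
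- **(Q2)** How much of its proof is needed to describe the minimizers of (P) and the accumulation points of IHT?

### Summary of Contributions

- For (Q1), inequality (1) is proved directly from the definitions. The only property of $y$ used is that it is at least as close to $z=x-\gamma\nabla f(x)$ as the restrictions of $z$ to $I$ and to $J$.
- The same lines prove Corollary 2 of Damadi & Shen (2022a), and they extend to any union of subspaces.
- For (Q2), Theorems 2–4 of that paper are recovered from one intermediate inequality by a standard envelope argument.

The inequalities for $C_s$ are known. The contribution is the proof of Theorem 1 below.

## 2 Related work

Write $g=\nabla f(x)$ and $z=x-\gamma g$, and let $v_K$ denote $v$ with its entries outside $K$ set to zero.

The classical sufficient decrease argument (Beck & Eldar, 2013) uses $\|y-z\|\le\|x-z\|$ to obtain $f(x)-f(y)\ge\frac{1-L_s\gamma}{2\gamma}\|y-x\|^2$. Themelis et al. (2018, equation (4.1) and Proposition 4.3) retain the slack in this comparison through the forward-backward envelope. The first inequality in (6) below is their estimate, specialized to $C_s$. For Lipschitz gradients, their Proposition 3.5 also shows that global minimizers are fixed points, including at the endpoint stepsize. Pauwels (2024) treats accumulation points on general closed sets for smaller stepsizes.

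The closest earlier argument for (1), and the simplest one known to me, lies inside the proof of Theorem 1 of Jain et al. (2014). A recent exposition is Lu (2026, (9.14)–(9.15)). Adapted to the present statement, it runs as follows.

1. Rewrite smoothness as $f(y)-f(x)\le\frac{L_s}2(\|y-z\|^2-\|x-z\|^2)+(1-L_s\gamma)\langle g,y-x\rangle$, and discard the first term by the projection property.
2. Use $y=z_J$ to split the inner product over $J$ and $I\setminus J$.
3. Use the ordering of the entries of $z$ and the count $|I\setminus J|=|J\setminus I|$ to obtain the exchange inequality $\|(x-\gamma g)_{I\setminus J}\|\le\gamma\|g_{J\setminus I}\|$.
4. Square and expand it to bound the cross term $-\langle x_{I\setminus J},g_{I\setminus J}\rangle$.
5. Collect the contributions of $I\setminus J$, $I\cap J$ and $J\setminus I$ to obtain $\langle g,y-x\rangle\le-\frac\gamma2\|g_{I\cup J}\|^2$.

The proof below keeps one completed square and the identity $y=z_J$. It needs neither the splitting in step 2 nor steps 3–5, because comparing $y$ with $z_I$ leaves no cross term to estimate. Table 1 summarizes the difference.

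Damadi & Shen (2022a) defer their proof to an appendix that I have not seen, so I make no line-by-line comparison with it. The two-term bound in Theorem 1 is the exact-gradient case of Lemma 3 in their subsequent paper (Damadi & Shen, 2022b).

**Table 1.** Descent arguments for one IHT step.

| Argument | $y$ is compared with | Exchange inequality and cross term | Decrease is measured by |
|---|---|---|---|
| Beck & Eldar (2013) | $x$ | not needed | $y-x$ |
| Jain et al. (2014), as adapted above | $x$ | needed | $g_{I\cup J}$ |
| This note | $z_I$ | not needed | $g_I$ and $g_J$, hence $g_{I\cup J}$ |

## 3 Definitions

All norms are Euclidean, and $\nabla_Kf(x)=(\nabla f(x))_K$.

**Definition 1 (Restricted strong smoothness).** Let $L_s>0$. A differentiable function $f:\mathbb R^n\to\mathbb R$ is *$L_s$-RSS* if

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_s}2\|y-x\|^2\qquad\text{for all }x,y\in C_s. \tag{2}
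$$

**Definition 2 (The HT operator).** $H_s(z)$ is the set of points of $C_s$ nearest to $z$.

For $x\in C_s$, the symbol $\mathcal I_s^x$ stands for any choice of $s$ indices at which $x$ is largest in absolute value. Equivalently, it is any set of $s$ indices containing $\operatorname{supp}(x)$.

## 4 Results

The main theorem is proved in place. The proofs of its consequences are in the Appendix.

### 4.1 Gradient descent property

**Theorem 1.** *Let $f$ be differentiable and $L_s$-RSS, and let $0<\gamma\le1/L_s$. Let $x\in C_s$, $g=\nabla f(x)$ and $y\in H_s(x-\gamma g)$. For every choice of $I=\mathcal I_s^x$ and $J=\mathcal I_s^y$,*

$$
f(x)-f(y)\ \ge\ \frac\gamma2\|g_I\|^2+\frac\gamma2(1-L_s\gamma)\|g_J\|^2\ \ge\ \frac\gamma2(1-L_s\gamma)\|g_{I\cup J}\|^2. \tag{3}
$$

**Proof.** Put $z=x-\gamma g$. Both $z_I$ and $z_J$ lie in $C_s$, so neither is closer to $z$ than $y$ is. Since $x$ vanishes outside $I$,

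$$
\|y-z\|^2\le\|z_I-z\|^2=\gamma^2\|g\|^2-\gamma^2\|g_I\|^2. \tag{4}
$$

Among the vectors vanishing outside $J$, the unique one nearest to $z$ is $z_J$. Hence $y=z_J$, and

$$
\|y-x\|^2\ge\|(y-x)_J\|^2=\gamma^2\|g_J\|^2. \tag{5}
$$

Substitute $2\gamma\langle g,y-x\rangle=\|y-z\|^2-\gamma^2\|g\|^2-\|y-x\|^2$ into (2), and then apply (4) and (5):

$$
\begin{aligned}
2\gamma\big(f(x)-f(y)\big)&\ge\gamma^2\|g\|^2-\|y-z\|^2+(1-L_s\gamma)\|y-x\|^2\\
&\ge\gamma^2\|g_I\|^2+(1-L_s\gamma)\,\gamma^2\|g_J\|^2.
\end{aligned} \tag{6}
$$

This is the first inequality in (3). The second holds because $0\le1-L_s\gamma\le1$ and $\|g_I\|^2+\|g_J\|^2\ge\|g_{I\cup J}\|^2$. ∎

The outer inequality in (3) is exactly (1). The proof covers ties in the thresholding, supports with fewer than $s$ elements, and the stepsize $\gamma=1/L_s$.

The next statement contains Corollaries 1 and 2 of Damadi & Shen (2022a).

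**Corollary 1.** *In the setting of Theorem 1,*

$$
\frac\gamma2\|g_I\|^2\le f(x)-f(y)
\qquad\text{and}\qquad
\frac{1-L_s\gamma}{6\gamma}\|y-x\|^2\le\frac\gamma2(1-L_s\gamma)\|g_{I\cup J}\|^2\le f(x)-f(y).
$$

**Remark 1.** Coordinates play no role in (4)–(6). Let $C$ be any union of linear subspaces of a Euclidean space, and suppose (2) holds on $C$. Let $x\in C$, and let $y$ be a point of $C$ nearest to $z=x-\gamma g$. Choose subspaces $U,V\subseteq C$ with $x\in U$ and $y\in V$. Replacing restriction to $I$ and $J$ by the orthogonal projections $P_U$ and $P_V$, the same three displays give

$$
f(x)-f(y)\ge\frac\gamma2\|P_Ug\|^2+\frac\gamma2(1-L_s\gamma)\|P_Vg\|^2 .
$$

This applies to matrices of bounded rank and to group sparsity with overlapping groups.

### 4.2 Optimality conditions

**Definition 3 (Damadi & Shen, 2022a).** A point $x\in C_s$ is *HT-stable* for the stepsize $\gamma$ if

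$$
\nabla_{\operatorname{supp}(x)}f(x)=0
\qquad\text{and}\qquad
\min_{i\in\mathcal I_s^x}|x_i|\ge\gamma\max_{j\notin\operatorname{supp}(x)}|\nabla_jf(x)|.
$$

It is *HT-unstable* if the first condition holds and the second fails.

By Beck & Eldar (2013, Lemma 2.2), the two conditions together are equivalent to $x\in H_s(x-\gamma\nabla f(x))$. This is the only cited result used in any proof here, and it is needed only for the next theorem, which contains Theorems 2–4 of Damadi & Shen (2022a).

**Theorem 2.** *Let $f$ be differentiable and $L_s$-RSS, and let $0<\gamma\le1/L_s$.*

*(a) Suppose that $f$ is $C^1$ and that $\tilde x\in C_s$ is not HT-stable. Then there are $\nu>0$ and a neighborhood $\mathcal N$ of $\tilde x$ such that every IHT step from a point of $\mathcal N\cap C_s$ lowers $f$ by at least $\nu$.*

*(b) Every global minimizer $x^*$ of (P) is HT-stable. If $\gamma<1/L_s$, then $H_s(x^*-\gamma\nabla f(x^*))=\{x^*\}$.*

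*(c) If $f$ is $C^1$, every accumulation point of an IHT sequence is HT-stable.*

## 5 Examples

Two exact computations show the limits of (3). Take $n=2$, $s=1$ and $f(x)=\frac12\|x-c\|^2$, so that $L_s=1$.

First let $c=(1,0)$, $x=0$ and $I=\{1\}$. Then $y=(\gamma,0)$, $J=\{1\}$ and $\|g_I\|=\|g_J\|=1$. The decrease is $\gamma-\frac{\gamma^2}{2}=\frac\gamma2+\frac\gamma2(1-\gamma)$. Thus the first inequality in (3) is attained at every admissible stepsize.

Next let $c=(1,1)$, $x=(1,0)$ and $\gamma=1$. Then $z=(1,1)$, and $y=(0,1)$ is an admissible output. Here $f(x)=f(y)$ although $\|g_{I\cup J}\|=1$. Thus the coefficient in any general bound of the form (1) cannot be positive at $\gamma=1/L_s$.

## 6 Conclusion

The gradient descent property follows from the usual sufficient decrease computation once the comparison point $x$ is replaced by $x-\gamma\nabla_If(x)$. That comparison supplies the gradient on the old support, and the length of the step supplies the gradient on the new one. No analysis of how the two supports differ is required.

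## Appendix

### A.1 Proof of Corollary 1

Both lower bounds on $f(x)-f(y)$ are immediate from (3). It remains to show that $\|y-x\|^2\le3\gamma^2\|g_{I\cup J}\|^2$.

Put $a=\gamma\|g_I\|$ and $b=\gamma\|g_{J\setminus I}\|=\|z_{J\setminus I}\|$. Both $y$ and $z_I$ vanish outside $I\cup J$. Cancelling those coordinates in the inequality $\|y-z\|^2\le\|z_I-z\|^2$ gives $\|(y-z)_{I\cup J}\|\le b$. By the triangle inequality, $\|(y-x)_I\|\le a+b$. Outside $I$, the vector $y-x$ equals $z_{J\setminus I}$, whose norm is $b$. Therefore

$$
\|y-x\|^2\le(a+b)^2+b^2\le3(a^2+b^2)=3\gamma^2\|g_{I\cup J}\|^2. \qquad ∎
$$

### A.2 Proof of Theorem 2

For $x\in C_s$, put $z=x-\gamma\nabla f(x)$ and

$$
\Delta(x)=\frac1{2\gamma}\Big(\|x-z\|^2-\operatorname{dist}(z,C_s)^2\Big).
$$

This is the gap between $f$ and its forward-backward envelope (Themelis et al., 2018). It is nonnegative, and it vanishes exactly when $x\in H_s(z)$, that is, when $x$ is HT-stable. It is continuous when $f$ is $C^1$. The first inequality in (6) reads

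$$
f(x)-f(y)\ge\Delta(x)+\frac{1-L_s\gamma}{2\gamma}\|y-x\|^2\qquad\text{for all }y\in H_s(z). \tag{7}
$$

(a) Take $\nu=\Delta(\tilde x)/2>0$. By continuity, $\Delta\ge\nu$ on $\mathcal N\cap C_s$ for some neighborhood $\mathcal N$ of $\tilde x$. Now apply (7).

(b) At $x=x^*$, the left side of (7) is nonpositive, so both terms on the right vanish. Hence $\Delta(x^*)=0$. If $\gamma<1/L_s$, then also $y=x^*$ for every $y\in H_s(z)$.

(c) Let $x^*$ be an accumulation point of $(x^k)$. It lies in $C_s$, which is closed. By (7), the values $f(x^k)$ are nonincreasing, and a subsequence of them tends to $f(x^*)$. Hence they converge, and $f(x^k)-f(x^{k+1})\to0$. If $x^*$ were not HT-stable, part (a) would give $f(x^k)-f(x^{k+1})\ge\nu>0$ for infinitely many $k$, a contradiction. ∎
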